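# A short proof of exponential convergence for weakly connected NNLIF networks with refractory states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cáceres and Schneider proved that a weakly connected Network of Noisy Leaky Integrate and Fire (NNLIF) neurons with refractory states relaxes exponentially fast to its unique steady state. Their theorem assumes constant diffusion, no transmission delay, a constant rate of exit from the refractory state, and an initial entropy of at most $1/(2B)$, where $B$ measures the connectivity. We give a short, self-contained proof for one and two populations at once. The Poincaré inequality and the nonlinear estimate that the original proof imports are replaced by an integration by parts and the completion of a square. The result holds for classical solutions as long as they exist. The rate is explicit, and the initial entropy may be of order $B^{-2}$. We also reprove the accompanying theorem on the number of steady states, and show that its parity statement requires counting with multiplicity.

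*2020 Mathematics Subject Classification.* 35K60, 35Q92, 35B40, 92B20.

*Key words and phrases.* Integrate and fire models; refractory states; steady states; entropy; Hardy inequality.

## 1 Introduction

The NNLIF model describes a large network of neurons through the distribution of their membrane potentials; see [3] for its origin and [10] for a survey. Exponential relaxation was first proved for the linear equation in [5], and then for small connectivity in [9]. A refractory state was added in [6], and separate excitatory and inhibitory populations in [7].

Cáceres and Schneider [8] combined these two features. We take their main result to be the exponential decay of the relative entropy for small connectivity [8, Theorems 2.3 and 2.4]. Their proof has four parts:

1. A chain of pointwise identities gives the derivative of a general convex entropy.
2. A Poincaré inequality is taken from [6, Proposition 5.3].
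3. A splitting with a small parameter, followed by another use of that inequality, controls the firing rate.
4. The nonlinear term, written with the derivative of the stationary density, is estimated by reference to [9].

For two populations the reader is further referred to [7].

We know of no other proof of this theorem. The semigroup method of [4] starts from the spectral gap given by the Poincaré inequality. The comparison methods of [1, 14] reach strong connectivity, in other norms. All three works concern one population without a refractory state.

In this paper the theorem follows from two inequalities, both proved in full. For each population they read

$$
E'\le -D+\frac{\beta^2}{a}(1+E),\qquad E+\Big(\frac{N}{N_\infty}-1\Big)^2\le C\,D .
$$

Here $E$ is the entropy, $D$ a dissipation, $N$ the firing rate, and $\beta$ the deviation of the drift from its stationary value. The first inequality replaces parts 1 and 4: when the equation is kept in flux form, the derivative of the stationary density does not appear, and completing a square suffices. The second replaces parts 2 and 3: its left side is a single squared norm, which the triangle inequality splits into the three terms of $D$. The constant $C$ is explicit, so its uniformity for small connectivity is immediate.

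Several ingredients come from earlier work. The entropy, its dissipation and the final continuity argument are those of [5, 6, 8, 9]. The stationary profile and the elimination of the inhibitory rate are from [5, 7]. Absorbing a drift into the diffusion is a standard energy estimate, used for a related neuron model in [13, Proposition 2.4]. Deducing a Hardy or Poincaré inequality from a tail bound is classical [2, 12], and Hardy-type criteria were applied to NNLIF profiles in the appendices of [5, 11]. Our contribution is the shorter route through these ideas.

The model is recalled next. Section 2 begins with the theorem on steady states [8, Theorem 2.1] and then proves the convergence theorem. We do not discuss the blow-up criterion or the simulations of [8].

### 1.1 The model

Fix a reset potential $V_R$ and a threshold $V_F>V_R$. Each population $\alpha$ has a density $\rho_\alpha(v,t)$ on $(-\infty,V_F]$, a refractory fraction $R_\alpha(t)$ and a firing rate $N_\alpha(t)$. They satisfy

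$$
\left\{
\begin{aligned}
&\partial_t\rho_\alpha+\partial_vJ_\alpha=M_\alpha\,\delta(v-V_R),\qquad J_\alpha=(U_\alpha-v)\rho_\alpha-a_\alpha\partial_v\rho_\alpha,\\
&R_\alpha'=N_\alpha-M_\alpha,\qquad \rho_\alpha(V_F,t)=0,\qquad N_\alpha(t)=J_\alpha(V_F,t),\\
&\int_{-\infty}^{V_F}\rho_\alpha\,dv+R_\alpha=1,
\end{aligned}
\right. \tag{1.1}
$$

with constants $a_\alpha>0$ and inputs

$$
U_\alpha(t)=\nu_\alpha+\sum_i c_i^\alpha N_i(t-D_i^\alpha),\qquad D_i^\alpha\ge0 .
$$

This notation covers both systems of [8].

- For **one population**, $c=b\in\mathbb R$ and $\nu=\nu_{ext}$.
- For **two populations**, $\alpha\in\{E,I\}$, $c_E^\alpha=b_E^\alpha$, $c_I^\alpha=-b_I^\alpha$ and $\nu_\alpha=(b_E^\alpha-b_E^E)\nu_{E,ext}$, where $b_i^\alpha>0$ and $\nu_{E,ext}\ge0$.

We measure the connectivity by $B:=\max_\alpha\sum_i|c_i^\alpha|$. Thus $B=|b|$ in the first case and $B=\max(b_E^E+b_I^E,\ b_E^I+b_I^I)$ in the second.

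Given refractory periods $\tau_\alpha>0$, the reset flux is either $M_\alpha=R_\alpha/\tau_\alpha$, or $M_\alpha(t)=N_\alpha(t-\tau_\alpha)$ with $R_\alpha(t)=\int_{t-\tau_\alpha}^tN_\alpha$. In both cases a steady state has $M_\alpha=N_\alpha$ and $R_\alpha=\tau_\alpha N_\alpha$.

The convergence theorem of [8] concerns fast decaying solutions, which its proof treats as classical. We use the following class, in which no rate of decay is imposed.

**Definition 1.1.** A *classical solution* on $[0,t^*)$, with $t^*\le\infty$, consists of nonnegative functions $\rho_\alpha,R_\alpha,N_\alpha$, continuous up to $t=0$, such that for $t>0$:

- $\rho_\alpha$ is $C^2$ in $v$ and $C^1$ in $t$ away from $v=V_R,V_F$;
- $\partial_v\rho_\alpha$ extends continuously to $v=V_F$ and to each side of $v=V_R$;
- (1.1) holds, the Dirac mass meaning that $J_\alpha(V_R^+,t)-J_\alpha(V_R^-,t)=M_\alpha(t)$.

The normalization of the mass is also required at $t=0$.

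## 2 Steady states and long time behavior

At a steady state the flux is constant on each side of $V_R$. It equals $N_\alpha$ on the right and jumps by $N_\alpha$, so $J_\alpha=N_\alpha\mathbf 1_{v>V_R}$. Solving this first order equation with $\rho_\alpha(V_F)=0$ gives

$$
\rho_\alpha(v)=\frac{N_\alpha}{a_\alpha}\,g_\alpha(v)\int_{\max(v,V_R)}^{V_F}\frac{dw}{g_\alpha(w)},\qquad g_\alpha(v):=e^{-\frac{(v-U_\alpha)^2}{2a_\alpha}}. \tag{2.1}
$$

By Fubini's theorem and the substitution $v=w-s$, this profile has mass $N_\alpha T_\alpha(U_\alpha)$, where

$$
T_\alpha(U):=\frac1{a_\alpha}\int_{V_R}^{V_F}\int_0^\infty e^{\frac{2s(w-U)-s^2}{2a_\alpha}}\,ds\,dw .
$$

The formula shows that $T_\alpha$ is analytic, maps $\mathbb R$ onto $(0,\infty)$, and satisfies $T_\alpha'<0<T_\alpha''$. Hence $\Phi_\alpha:=1/(\tau_\alpha+T_\alpha)$ is an increasing analytic diffeomorphism of $\mathbb R$ onto $(0,1/\tau_\alpha)$. By the mass condition, steady states correspond to the solutions of

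$$
N_\alpha=\Phi_\alpha\Big(\nu_\alpha+\sum_ic_i^\alpha N_i\Big)\quad\text{for every }\alpha. \tag{2.2}
$$

Consider two populations and fix $N_E=x$. The function $y\mapsto y-\Phi_I(\nu_I+b_E^Ix-b_I^Iy)$ has positive derivative and changes sign on $(0,1/\tau_I)$. Let $\psi(x)$ be its zero. By the implicit function theorem, $\psi$ is analytic and

$$
0<\psi'=\frac{b_E^I\Phi_I'}{1+b_I^I\Phi_I'}<\frac{b_E^I}{b_I^I}. \tag{2.3}
$$

System (2.2) therefore reduces to

$$
\Theta(x):=\frac1x-T_E\big(b_E^Ex-b_I^E\psi(x)\big)=\tau_E,\qquad x>0, \tag{2.4}
$$

where $\Theta$ does not depend on $\tau_E$. The *multiplicity* of a steady state is the order of the corresponding zero of $\Theta-\tau_E$.

**Theorem 2.1.** *Consider (1.1) for two populations, with any delays and either choice of $M_\alpha$. Counted with multiplicity, the number of steady states is finite and odd. When the other parameters are fixed, all multiplicities equal one except for at most countably many values of $\tau_E$.*

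*The steady state is unique if*

$$
b_E^E\,\big|T_E'(-b_I^E/\tau_I)\big|<\tau_E^2 , \tag{2.5}
$$

*and in particular if $b_E^E$ is small enough or $\tau_E$ is large enough.*

**Proof.** The analytic function $\Theta-\tau_E$ is positive near $0$ and negative on $[1/\tau_E,\infty)$. So it has finitely many zeros, and the sum of their orders is odd. A multiple zero occurs only if $\tau_E$ is a critical value of $\Theta$, and there are at most countably many of these.

Since $\psi'>0$, $\psi<1/\tau_I$ and $|T_E'|$ decreases, on $(0,1/\tau_E]$ we have

$$
\Theta'(x)\le-\tau_E^2+b_E^E\,\big|T_E'(-b_I^E/\tau_I)\big| .
$$

This is negative under (2.5), which proves uniqueness. $\square$

**Remark 2.2.** Multiplicities are not mentioned in [8, Theorem 2.1], but the number of *distinct* steady states can be even. The following construction is not used later.

Take $\nu_{E,ext}=0$. Then $\psi$ is independent of $b_E^E$ and $b_I^E$, and $\psi(0)$ is independent of $b_E^I$. Choose $b_E^I<b_I^I\tau_E\psi(0)$. By (2.3), $x\psi'<\psi$ on $(0,1/\tau_E)$. So $y=\psi(x)/x$ is a decreasing analytic change of variable onto some interval $(y_0,\infty)$ with $y_0>0$. With $f(y):=\Phi_E^{-1}(x)/x$, equation (2.4) becomes

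$$
f(y)=b_E^E-b_I^E\,y ,
$$

with the same multiplicities.

The analytic function $f$ tends to $+\infty$ at $y_0$ and to $-\infty$ at infinity. Hence $f>0$, $f'<0$ and $f''\ne0$ on some interval. Each of the uncountably many tangent lines over that interval defines positive values of $b_E^E$ and $b_I^E$.

The zeros of $f''$ cut the graph into at most countably many arcs. Along an arc, the intercept of the tangent, viewed as a function of its slope, has derivative $-y$. Two different arcs therefore share at most one tangent. Discard these common tangents and the tangents at zeros of $f''$. Any remaining line gives exactly one double root, and all its other roots are simple. By Theorem 2.1, the number of distinct steady states is then even.

### 2.1 Long time behavior

Let $(\rho_\alpha^\infty,R_\alpha^\infty,N_\alpha^\infty)$ be a steady state, with inputs $U_\alpha^\infty$. The relative entropy is

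$$
\mathcal E:=\sum_\alpha E_\alpha,\qquad E_\alpha:=\int_{-\infty}^{V_F}\frac{(\rho_\alpha-\rho_\alpha^\infty)^2}{\rho_\alpha^\infty}\,dv+\frac{(R_\alpha-R_\alpha^\infty)^2}{R_\alpha^\infty}.
$$

We also define $\mu,\kappa>0$ by

$$
\frac1\mu:=\max_\alpha\Big(8\pi\, e^{(V_R-U_\alpha^\infty)^2/a_\alpha}+\frac2{N_\alpha^\infty}\Big),\qquad \kappa:=\Big(\max_\alpha N_\alpha^\infty\Big)^2\sum_\alpha\frac1{a_\alpha}. \tag{2.6}
$$

Part (ii) of the next theorem contains Theorems 2.3 and 2.4 of [8].

**Theorem 2.3.** *Consider (1.1) for one or two populations, with $M_\alpha=R_\alpha/\tau_\alpha$ and all delays equal to zero.*

*(i) Fix any steady state. If a classical solution on $[0,t^*)$ has finite initial entropy and $\kappa B^2(1+\mathcal E(0))<\mu$, then*

$$
\mathcal E(t)\le e^{-\mu t}\,\mathcal E(0),\qquad 0\le t<t^* .
$$

*(ii) There are $B_0,\mu_0>0$, depending only on $V_R$, $V_F$, $a_\alpha$, $\tau_\alpha$ and the external input ($\nu_{ext}$ or $\nu_{E,ext}$), with the following property. If $B\le B_0$, there is exactly one steady state, and every classical solution with finite initial entropy and $2B\,\mathcal E(0)\le1$ satisfies*

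$$
\mathcal E(t)\le e^{-\mu_0 t}\,\mathcal E(0),\qquad 0\le t<t^* .
$$

**Proof.** Except in Step 3 we work with one population at a time and drop the index $\alpha$. Integrals in $v$ are over $(-\infty,V_F)$, and $\|w\|^2:=\int\rho_\infty w^2\,dv$. Put

$$
p=\frac{\rho}{\rho_\infty},\qquad p_R=p(V_R,t),\qquad r=\frac R{R_\infty},\qquad \eta=\frac N{N_\infty},\qquad \beta=U-U_\infty .
$$

Then $M=N_\infty r$, and $p(V_F^-,t)=\eta$ by l'Hôpital's rule. The solution and the steady state both have total mass one. Expanding the squares therefore gives

$$
\|p-c\|^2+R_\infty(r-c)^2=E+(c-1)^2\qquad\text{for every }c\in\mathbb R. \tag{2.7}
$$

We shall use this with $c=0$ and with $c=\eta$. The dissipation is

$$
D:=a\|\partial_vp\|^2+N_\infty(p_R-r)^2+N_\infty(r-\eta)^2 .
$$

*Step 1: the derivative of the entropy.* The stationary flux is $N_\infty\mathbf 1_{v>V_R}$, so

$$
J=N_\infty\,p\,\mathbf 1_{v>V_R}+\rho_\infty(\beta p-a\,\partial_vp).
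$$

Multiply the equation for $\rho$ by $2p$ and integrate by parts, as justified in Step 4. This gives

$$
\begin{aligned}
\frac d{dt}\|p\|^2&=2\int J\,\partial_vp\,dv-2N\eta+2Mp_R\\
&=2\int\rho_\infty(\beta p-a\,\partial_vp)\,\partial_vp\,dv+N_\infty\big(-\eta^2-p_R^2+2rp_R\big).
\end{aligned}
$$

Add $\frac d{dt}(R_\infty r^2)=2N_\infty r(\eta-r)$ and use (2.7) with $c=0$:

$$
E'=-D+\int\rho_\infty\big(2\beta p\,\partial_vp-a(\partial_vp)^2\big)\,dv. \tag{2.8}
$$

The expression in parentheses is at most $\beta^2p^2/a$, and $\|p\|^2\le1+E$. Hence

$$
E'\le-D+\frac{\beta^2}a\,(1+E). \tag{2.9}
$$

*Step 2: the dissipation controls the entropy and the firing rate.* Extend $\rho_\infty$ by zero beyond $V_F$. By (2.1), the ratio $\rho_\infty/g$ does not increase as one moves away from $V_R$ in either direction. Thus, if $v<V_F$ and $s$ has the sign of $v-V_R$,

$$
\frac{\rho_\infty(v+s)}{\rho_\infty(v)}\le\frac{g(v+s)}{g(v)}=e^{-s(v-V_R)/a}\,\frac{g(V_R+s)}{g(V_R)}\le\frac{g(V_R+s)}{g(V_R)} .
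$$

Let $Q(v)$ be the mass of $\rho_\infty$ on the side of $v$ that does not contain $V_R$. Integration in $s$ gives $Q\le K\rho_\infty$, where $K:=\sqrt{2\pi a}/g(V_R)$.

Set $w=p-p_R$ and take $y<V_R<z<V_F$. Since $w(V_R)=0$, an integration by parts on each side of $V_R$ yields

$$
\int_y^z\rho_\infty w^2\le-(Qw^2)(y)-(Qw^2)(z)+2\int_y^zQ\,|w\,\partial_vw|\le2K\int_y^z\rho_\infty|w\,\partial_vw| .
$$

Apply the Cauchy–Schwarz inequality, and then let $y\to-\infty$ and $z\to V_F$. We obtain the Hardy inequality

$$
\|p-p_R\|\le2K\|\partial_vp\| .
$$

Now take $c=\eta$ in (2.7). Its left side is the squared norm, with weights $\rho_\infty$ and $R_\infty$, of the pair

$$
(p-\eta,\ r-\eta)=(p-p_R,\,0)+(p_R-r)\,(1,0)+(r-\eta)\,(1,1).
$$

The pairs $(1,0)$ and $(1,1)$ have norm at most one. The triangle and Cauchy–Schwarz inequalities give

$$
E+(\eta-1)^2\le\Big(2K\|\partial_vp\|+|p_R-r|+|r-\eta|\Big)^2\le\Big(\frac{4K^2}a+\frac2{N_\infty}\Big)D\le\frac D\mu. \tag{2.10}
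$$

*Step 3: summing over the populations.* Let $X:=\sum_\alpha(\eta_\alpha-1)^2$. Since $\beta_\alpha=\sum_ic_i^\alpha N_i^\infty(\eta_i-1)$, we have $\sum_\alpha\beta_\alpha^2/a_\alpha\le\kappa B^2X$. Inequalities (2.9) and (2.10) then imply

$$
\mathcal E'\le-\mu\,\mathcal E-\big[\mu-\kappa B^2(1+\mathcal E)\big]X .
$$

Under the hypothesis of (i), the bracket is positive at $t=0$. While it is positive, $\mathcal E$ does not increase, so the bracket does not decrease. By continuity it stays positive on $[0,t^*)$. Hence $\mathcal E'\le-\mu\mathcal E$, which proves (i).

For (ii), let $B\le1$, and let $\bar\nu$ denote $|\nu_{ext}|$ or $\nu_{E,ext}$. When the rates lie in the box $\prod_\alpha[0,1/\tau_\alpha]$, the inputs satisfy

$$
|U_\alpha|\le\Lambda:=\bar\nu+\max_i\tau_i^{-1}.
$$

The right side of (2.2) maps this box into itself. Its Lipschitz constant in the maximum norm is at most $B\max_\alpha\max_{[-\Lambda,\Lambda]}\Phi_\alpha'$. For small $B$ it is a contraction, so there is exactly one steady state.

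This state satisfies $|U_\alpha^\infty|\le\Lambda$ and $\Phi_\alpha(-\Lambda)\le N_\alpha^\infty\le1/\tau_\alpha$. By (2.6), $\mu\ge\mu_0>0$ and $\kappa\le\kappa_0$, with $\mu_0$ and $\kappa_0$ independent of the connectivity parameters. If $2B\,\mathcal E(0)\le1$ and $B$ is small, then

$$
\kappa B^2(1+\mathcal E(0))\le\kappa_0\Big(B^2+\frac B2\Big)<\mu_0 ,
$$

and (i) applies.

*Step 4: justification of (2.8).* In [8] the integrations by parts are taken for granted for fast decaying solutions. A routine truncation shows that $E(0)<\infty$ is enough.

Fix $t_1<t^*$, and take $k$ larger than $\eta$ and $p_R$ on $[0,t_1]$. Let $G(x):=\int_0^x2\min(y,k)\,dy$, so that

$$
x^2\mathbf 1_{x<k}\le G(x)\le\min(x^2,2kx).
$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\chi_L(v):=\chi(v/L)$ for $L>|V_R|$.

Repeat Step 1 with the bounded multiplier $\chi_LG'(p)$ in place of $2p$, and integrate in time. The terms at $V_R$ and $V_F$ are unchanged, by the choice of $k$. The remaining integrals involving $\partial_vp$ are restricted to $\{p<k\}$. On that set

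$$
2(a\,\partial_vp-\beta p)\,\partial_vp\ge a(\partial_vp)^2-\beta^2k^2/a ,
$$

so monotone convergence handles the limits $v\to V_F$, $t\to0$ and $L\to\infty$.

Since $a\rho_\infty'=(U_\infty-v)\rho_\infty$ for $v<V_R$, the additional term produced by the cutoff is

$$
\int\chi_L'\,G'(p)\,J\,dv=\int\Big[\beta\chi_L'\,\rho\,G'(p)+\big(a\chi_L''+(U_\infty-v)\chi_L'\big)\rho_\infty G(p)\Big]dv .
$$

Its absolute value is at most $Ck\int_{-\infty}^{-L}\rho\,dv$, with $C$ independent of large $L$. Its time integral therefore tends to zero by dominated convergence.

We arrive at the time integral of (2.8), with the integrals of $\partial_vp$ restricted to $\{p<k\}$ and with $1+E$ replaced by $S_k:=\int\rho_\infty G(p)\,dv+R_\infty r^2$. The function $S_k$ is bounded. Completing the square as before gives, for $t\le t_1$,

$$
S_k(t)+a\int_0^t\!\!\int_{\{p<k\}}\rho_\infty(\partial_vp)^2\,dv\,ds\le1+E(0)+\frac1a\int_0^t\beta^2S_k\,ds .
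$$

Gronwall's lemma bounds the left side independently of $k$. Hence $E$ is bounded and $\|\partial_vp\|^2$ is integrable on $[0,t_1]$. We may now let $k\to\infty$ in the identity by dominated convergence. Thus $E$ is locally absolutely continuous and (2.8) holds almost everywhere, which is all that Step 3 needs. $\square$

## 3 Conclusions and open problems

The convergence theorem of [8] follows from (2.9) and (2.10). Beyond the stationary equation, the proof uses one feature of the profile: its ratio to a Gaussian does not increase away from the reset potential. The same argument gives the explicit rate (2.6). For small $B>0$ it also enlarges the admissible initial data from $\mathcal E(0)\le1/(2B)$ to

$$
\mathcal E(0)<\frac{\mu_0}{\kappa_0B^2}-1 .
$$

As in [8], the solution is taken as given, and we have not studied its existence or continuation. The convergence proof does not cover the reset law $M_\alpha(t)=N_\alpha(t-\tau_\alpha)$, transmission delays, or diffusion that depends on the firing rates. It would be interesting to find equally short arguments in those cases.
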